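# Hearing a Path from Its Virtual Coordinate: Sharp Lap Counts for Guiding-Vector-Field Navigation with Known Isotropic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed guiding-vector-field (DGVF) navigation, unmanned aerial vehicles (UAVs) and unmanned surface vehicles (USVs) keep their paths and positions on board and exchange one scalar each. This paper asks how much these scalars disclose. We consider the ideal guidance loop with a globally asymptotically stable formation and closed real-analytic paths, none contained in a line. A passive listener receives the scalars without noise and knows the path period and the protocol, including its isotropic gains. For almost every initial state, two laps determine a planar path up to congruence among all smooth closed planar paths, and three laps do the same in space. Both counts are sharp: any shorter record is also produced by a noncongruent path. For a vehicle that listens to nobody, the only exceptional states are those in which its scalar advances at a constant rate. On connected undirected graphs, twice as many laps suffice for an open dense set of smooth paths and initial states. On the same graphs, one additional control term preserves convergence to regular paths and hides everything about a path except its parametric speed.

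**Index Terms**—Cross-domain coordination, guiding vector fields, identifiability, privacy, UAVs, USVs.

## I. Introduction

Fleets of unmanned vehicles are often assigned closed routes for patrol and monitoring. Their coordination messages travel over a shared wireless channel, while the routes themselves may be confidential. Hence the information content of a message matters as well as its size.

Guiding vector fields lead to particularly small messages. Yao *et al.* removed the singular points of such fields by treating the path parameter as a virtual coordinate [1]. Consensus on this coordinate then gave globally convergent coordination [2], [3], and related fields have been designed for platoons [4] and for relative coordinates [5]. Hu *et al.* applied the method to a cross-domain unmanned system (CDUS) of USVs and UAVs and tested it on a lake [6]. In their design, a vessel in the plane and a drone in space present the same interface, namely one real number. Neither transmits its position, its path or its dimension.

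Information leakage in cooperative control has been studied for initial values in consensus [7], for inference of control mechanisms from observed states [8], and for differential privacy of trajectories [9], [10]. In system identification, a single exciting trajectory is known to characterize a linear system [11], and data-driven methods are available for linear periodic systems [12], [13]. For analytic nonlinear systems, generic inputs or experiments distinguish whatever can be distinguished among finitely many unknown states or parameters [14], [15].

These results do not cover the scalar interface of [6]. Here the unknown is a whole curve, observed through one nonlinear transient. The listener cannot choose an input, and the transient dies out, after which every vehicle broadcasts a ramp of the same slope. To our knowledge, the following question has not been considered: *can one hear the shape of a path from the scalars, and thereby tell a spatial route from a surface route?*

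We answer it for the ideal guidance loop with noise-free signals, a known period and known isotropic gains. There are three contributions.

1. For analytic closed paths not contained in a line and a globally asymptotically stable formation, exactly $d$ laps are needed to identify a path among smooth closed paths in $\mathbb R^d$, $d=2,3$. This holds for every such choice of paths and almost every initial state (Theorem 1). The required excitation is proved rather than assumed.
2. We find all exceptional states of a vehicle without neighbors (Theorem 2). On connected undirected graphs, we also show that $2d$ laps suffice for generic smooth paths and initial states (Theorem 3).
3. For regular paths on connected undirected graphs, we give a convergent modification under which all paths with the same parametric speed are indistinguishable (Theorem 4).

Section II sets up the model and the problems. Section III contains the results and proofs. Section IV applies them to the missions of [6], and Section V concludes.

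*Notations:* Smooth means $C^\infty$ and analytic means real-analytic. A function is analytic on a closed interval if it extends analytically beyond the endpoints. A meromorphic function is locally a quotient of analytic ones. Dots denote time derivatives and primes denote derivatives in the path parameter. The group of rigid motions and its Lie algebra are $SE(d)$ and $\mathfrak{se}(d)$.

## II. Preliminaries

### A. DGVF Navigation of a CDUS

Vehicle $i\in\{1,\dots,N\}$ has a position $q_i\in\mathbb R^{d_i}$, where $d_i=2$ for a USV and $d_i=3$ for a UAV. It has a virtual coordinate $\omega_i\in\mathbb R$, a neighbor set $\mathcal N_i$, and a smooth path $f_i:\mathbb R\to\mathbb R^{d_i}$ with a common period $P$. With $\Phi_i=q_i-f_i(\omega_i)$, the guidance loop is

$$
\dot q_i=f_i'(\omega_i)-k_i\Phi_i,\qquad
\dot\omega_i=1+k_if_i'(\omega_i)^\top\Phi_i+u_i, \tag{1}
$$

where

$$
u_i=-c_i\sum_{j\in\mathcal N_i}(\omega_i-\omega_j-\Delta_{i,j}),\qquad k_i,c_i>0,
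$$

and $\Delta_{i,j}=\delta_i-\delta_j$ for constants $\delta_i$. This is the upper-level controller of [6] with exact lower-level tracking and with the sign of the path parameter reversed. The gain is *isotropic*, that is, equal on all axes of a vehicle, as in the lake experiment of [6]. The right-hand side of (1) grows at most linearly, so solutions exist for all $t\in\mathbb R$.

**Assumption 1.** Each $f_i$ is analytic, and its image is not contained in a line.

Assumption 1 admits circles and Lissajous curves, including self-intersecting ones.

**Assumption 2.** Let $e$ collect the errors $\Phi_j$ and $\omega_j-\omega_1-\Delta_{j,1}$. Every solution satisfies $e(t)\to0$, and $\sup_{t\ge0}\|e(t)\|$ tends to zero uniformly as $\|e(0)\|\to0$.

Assumption 2 implies $\dot\omega_i\to1$. It holds on every connected undirected graph, including $N=1$, by the argument of [2], [3]. Indeed,

$$
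V=\sum_i\frac{k_i}{2c_i}\|\Phi_i\|^2+\frac12\sum_{\text{edges }\{i,j\}}(\omega_i-\omega_j-\Delta_{i,j})^2
$$

is comparable to $\|e\|^2$ and satisfies

$$
\dot V=-\sum_i c_i^{-1}\big(k_i^2\|\Phi_i\|^2+(\dot\omega_i-1)^2\big). \tag{2}
$$

Barbalat's lemma gives $\Phi_i\to0$ and $\dot\omega_i\to1$, hence $u_i\to0$ and $e\to0$. Since (2) uses the symmetry of the graph, we keep Assumption 2 as a hypothesis for directed graphs.

### B. Records and Explanations

Fix a vehicle and drop its index. The listener knows $P$ and $k$, hears $\omega$, and computes $u$ from the neighbors' scalars and the known protocol.

**Definition 1.** A *record* is the pair $(\omega,u)$ on an interval $[t_0,t_1]$ on which $\dot\omega>0$. Its length is $\ell=(\omega(t_1)-\omega(t_0))/P$ laps. An *explanation in $\mathbb R^d$* is a smooth $P$-periodic path $g:\mathbb R\to\mathbb R^d$ and a trajectory $p:[t_0,t_1]\to\mathbb R^d$ that satisfy (1) in place of $(f,q)$, with the recorded $\omega$ and $u$. The path $g$ is *congruent* to $f$ if $g=Qf+\xi$ for a constant orthogonal matrix $Q$ and a constant vector $\xi$.

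*Remark 1.* Isometries map explanations to explanations, so congruence is the best possible conclusion. Explanations need not be analytic or close to the true path. We regard $\mathbb R^2$ as a subspace of $\mathbb R^3$, so a listener who does not know the vehicle type uses $d=3$.

### C. Problem Formulation

**Problem 1** (Identification). Find the least record length for which the path of every explanation in $\mathbb R^d$ is congruent to the true path.

**Problem 2** (Concealment). Hide the shape of the path while retaining convergence and the feedback from the path error to the virtual coordinate.

## III. Main Technical Results

### A. The Sharp Number of Laps

We first make the unknowns satisfy simpler equations. On a record, take $s=\omega$ as the independent variable and put

$$
R=e^{kt(s)},\qquad a=R-\frac{R'}{k},\qquad b=\frac{R}{k}(\dot\omega-1-u). \tag{3}
$$

These three functions are known to the listener. Let $F=f'$ and $\Psi=R\Phi$. Since $\frac{d}{dt}(e^{kt}\Phi)=e^{kt}(1-\dot\omega)F$, system (1) is equivalent to

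$$
\Psi'=-aF,\qquad F^\top\Psi=b. \tag{4}
$$

Likewise, $(g,p)$ is an explanation exactly when $h=g'$ and $\widetilde\Psi=R(p-g)$ satisfy (4) with the same $a$ and $b$.

Let $s_0=\omega(t_0)$ and $I_0=[s_0,s_0+P]$. For a function $x$ of $s$, write $x_j(\theta)=x(\theta+jP)$ for its $j$th lap. Given $m$ laps, put $\alpha=(a_0,\dots,a_{m-1})^\top$ and $\beta=(b_0,\dots,b_{m-1})^\top$. Because the path repeats, the matrix $Y=[\Psi_0,\dots,\Psi_{m-1}]$ satisfies

$$
Y'=-F\alpha^\top,\qquad Y^\top F=\beta,\qquad (Y^\top Y)'=-\alpha\beta^\top-\beta\alpha^\top. \tag{5}
$$

The same equations hold for $h$ and the corresponding matrix $\widetilde Y$.

Call functions *locally independent* on an interval if they are linearly independent on each subinterval of positive length. We show in turn that this property of the $a_j$ forces local congruence, that almost every transient has it, and that the threshold is $d$ laps.

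**Lemma 1.** *Let $Z$ be a smooth matrix function with $m$ columns and constant rank $r<m$ on an interval. Suppose that $Z'=-H\alpha^\top$ for smooth vectors $H$ and $\alpha$, and that the entries of $\alpha$ are locally independent. Then the range of $Z$ is a constant subspace containing every value of $H$.*

*Proof.* Locally choose a smooth matrix $C$ whose columns form a basis of $\ker Z$. Differentiating $ZC=0$ gives $ZC'=H\alpha^\top C$.

Suppose $H\notin\operatorname{range}Z$ at some point, and hence nearby. Then $\alpha^\top C=0$ and $ZC'=0$ there. The latter gives $C'=CK$ for a smooth matrix $K$, so $\ker Z$ is constant. A nonzero constant vector is then orthogonal to $\alpha$ on an interval, which is excluded.

Thus $H\in\operatorname{range}Z$ everywhere. A local basis $X$ of columns of $Z$ therefore satisfies $X'=XK$ for some smooth $K$, so the range is constant. ∎

**Lemma 2.** *Consider a record of $2d$ laps for which $a_0,\dots,a_{2d-1}$ are locally independent on some interval. For each explanation in $\mathbb R^d$, there is an orthogonal $Q$ such that $h=QF$ on a subinterval.*

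*Proof.* With $m=2d$, put

$$
Z=\begin{bmatrix}Y\\ \widetilde Y\end{bmatrix},\qquad
H=\begin{bmatrix}F\\ h\end{bmatrix},\qquad
\bar H=\begin{bmatrix}F\\ -h\end{bmatrix}.
$$

By (5), $Z'=-H\alpha^\top$ and $\bar H^\top Z=0$. If $H$ vanishes on the interval, there is nothing to prove. Otherwise, pass to a subinterval on which $H\ne0$ and $Z$ has constant rank. This rank is less than $2d$.

By Lemma 1, one fixed subspace contains all $H(\theta)$ and is orthogonal to all $\bar H(\vartheta)$. Hence

$$
F(\vartheta)^\top F(\theta)=h(\vartheta)^\top h(\theta)
$$

for all $\theta,\vartheta$ in the subinterval. Two families of vectors with equal inner products differ by an orthogonal map. ∎

Next we describe the transients for which independence fails.

**Definition 2.** An analytic function $x$ on $\mathbb R$ is *lap-recurrent* if it satisfies a nontrivial finite relation $\sum_j\lambda_jx(s+jP)=0$ with constant coefficients. Equivalently, its translates by multiples of $P$ span a finite-dimensional space. A solution of (1) is *degenerate* for the chosen vehicle if there is a lap-recurrent $R$ such that

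$$
R(\omega(t))=e^{kt}\qquad\text{for all }t\in\mathbb R. \tag{6}
$$

**Lemma 3.** *Under Assumption 1, the functions $a_0,\dots,a_{m-1}$ are locally independent on every $m$-lap record of a nondegenerate solution. A solution along which $\dot\omega$ vanishes at some time is nondegenerate.*

*Proof.* Solutions are analytic in time. Thus a nontrivial relation $\sum_j\lambda_ja_j=0$ on a subinterval holds on a neighborhood of $I_0$. If it has only one term, then $a=0$. Otherwise, solve it repeatedly for its last and for its first nonzero term. In either case, $a$ continues to an analytic function on $\mathbb R$ that satisfies the relation.

The equation $R'=k(R-a)$ then continues $R$ to $\mathbb R$. It also shows that $\sum_j\lambda_jR(s+jP)$ is a multiple of $e^{ks}$, so $R$ is lap-recurrent. Identity (6) holds on an interval and hence, by analyticity, for all $t$. Thus dependence implies degeneracy.

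Finally, differentiating (6) gives $R'(\omega)\dot\omega=ke^{kt}>0$. Hence $\dot\omega$ never vanishes along a degenerate solution. ∎

**Lemma 4.** *Under Assumptions 1 and 2, the initial states of degenerate solutions form a set of Lebesgue measure zero.*

*Proof.* Let $\mathcal U$ be the set of fleet states from which $\dot\omega>0$ for all $t\ge0$. Since $|\dot\omega-1|$ is bounded by a constant times $\|e\|$, Assumption 2 gives a connected open tube $\{\|e\|<\delta\}$ inside $\mathcal U$. Every solution enters this tube. Continuous dependence on initial states shows that $\mathcal U$ is open. It is connected because the forward orbit of each of its points joins that point to the tube within $\mathcal U$.

By Lemma 3 and $\dot\omega\to1$, all degenerate states lie in $\mathcal U$. For $z\in\mathcal U$, take the $m$-lap record starting at time zero and define

$$
D_m(z)=\det\int_{I_0}\alpha\alpha^\top d\theta .
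$$

The flow is analytic, so the implicit function theorem makes $D_m$ analytic on $\mathcal U$. Every degenerate state is a zero of some $D_m$.

Now choose a state with $f'(\omega)\ne0$ and select $q$ so that $\dot\omega=0$. Its solution is nondegenerate and eventually enters $\mathcal U$, where it has $D_m\ne0$ for every $m$. Thus no $D_m$ vanishes identically. Each zero set has measure zero, and so does their countable union. ∎

In Lemmas 5–7, Assumptions 1 and 2 hold, the solution is nondegenerate, and $\dot\omega>0$ for all $t\ge t_0$. Hence $a$, $b$ and $\Psi$ are analytic on $[s_0,\infty)$, although the listener sees only the recorded part.

**Lemma 5.** *If the record has at least $d$ laps, the path of every explanation in $\mathbb R^d$ is congruent to $f$.*

*Proof.* We first prove that $h$ is analytic. Take $m=d$. By (5), $\widetilde Y^\top\widetilde Y$ is analytic on $I_0$. Let $r$ be the largest rank of $\widetilde Y$. If $r=0$, then $h\alpha^\top=0$, so $h=0$ is analytic.

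Otherwise, let $X$ consist of $r$ columns that are independent somewhere. Since $\det(X^\top X)$ is analytic, they are independent outside a finite set. There $h\in\operatorname{range}X$: this is clear for $r=d$ and follows from Lemma 1 for $r<d$. Writing $\alpha_X,\beta_X$ for the corresponding subvectors, we obtain

$$
h=X(X^\top X)^{-1}\beta_X,\qquad X'=-X(X^\top X)^{-1}\beta_X\alpha_X^\top. \tag{7}
$$

Fix $\theta_0\in I_0$, possibly a point where the rank drops, and work on a small neighborhood of it in $I_0$. Call a smooth vector function *admissible* if, off $\theta_0$, it equals $X$ times a meromorphic vector. By (7), $h$ is admissible, and derivatives of admissible functions are admissible. The inner product of two admissible functions is meromorphic and continuous, hence analytic.

Apply the Gram–Schmidt process to the columns of $X$. Suppose that admissible orthonormal vectors $w_1,\dots,w_{l-1}$ have been built. The component $x$ of the $l$th column orthogonal to them is admissible, and $\|x\|^2$ is analytic and not identically zero. So $x$ vanishes to finite order, and Taylor's theorem gives

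$$
x=(\theta-\theta_0)^\kappa\bar x,\qquad \bar x\text{ smooth},\quad \bar x(\theta_0)\ne0,
$$

for an integer $\kappa\ge0$. Both $\bar x$ and $w_l=\bar x/\|\bar x\|$ are admissible near $\theta_0$.

The frame $E=[w_1,\dots,w_r]$ spans the range of $X$ off $\theta_0$. By continuity,

$$
E'=E(E^\top E'),\qquad h=E(E^\top h)
$$

on the whole neighborhood. The factors in parentheses are analytic. Thus $E$ solves a linear equation with analytic coefficients, and both $E$ and $h$ are analytic there.

It follows that $h$ is analytic on $I_0$. Its Taylor series at the two endpoints coincide because it is smooth and periodic. Hence $h$ is analytic on $\mathbb R$.

Now continue $\widetilde\Psi$ to $[s_0,\infty)$ by $\widetilde\Psi'=-ah$. The analytic identity $h^\top\widetilde\Psi=b$ persists, so the explanation also explains $2d$ laps. Lemmas 2 and 3 give $h=QF$ on an interval, and therefore everywhere. Integration gives $g=Qf+\xi$. ∎

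For the converse, we deform the path at phases visited at most $d-1$ times. Let $\mathsf J$ be the planar rotation by $\pi/2$. Define a vector $n(\theta)$ and a skew-symmetric matrix $A(\theta)$ by

$$
\begin{aligned}
d=2:&\quad n=\mathsf J\Psi_0, && A=-a_0\mathsf J,\\
d=3:&\quad n=\Psi_0\times\Psi_1, && Ax=(a_0\Psi_1-a_1\Psi_0)\times x .
\end{aligned}
$$

In both cases,

$$
n^\top\Psi_j=0,\qquad A\Psi_j=-a_jn\qquad(0\le j\le d-2). \tag{8}
$$

Put

$$
B=\begin{bmatrix}A&n-Af\\0&0\end{bmatrix}\in\mathfrak{se}(d).
$$

If $d=3$ and $f$ is planar, the component of $\Psi$ normal to its plane is constant and can be changed without affecting (4). In that case we choose it nonzero before defining $n$, $A$ and $B$.

**Lemma 6.** *The values of $B$ on any subinterval of $I_0$ of positive length span $\mathfrak{se}(d)$.*

*Proof.* Introduce the vectors in $\mathbb R^{d+1}$

$$
\hat f=\begin{bmatrix}f\\1\end{bmatrix},\qquad
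\Pi=\begin{bmatrix}\Psi+af\\a\end{bmatrix},\qquad\text{so that}\quad \Pi'=a'\hat f. \tag{9}
$$

The functions $a_j'$ are locally independent. Indeed, a relation among them would make $\sum_j\lambda_ja(s+jP)$ constant, and subtracting its translate would contradict Lemma 3.

For $d=2$, we have $n-Af=\mathsf J(\Psi_0+a_0f)$, so $B$ is the image of $\Pi_0$ under a fixed linear isomorphism. If $\lambda^\top\Pi_0=0$ on an interval, then (9) gives $\lambda^\top\hat f\equiv0$. Since $f$ is not contained in a line, $\lambda=0$.

For $d=3$, direct expansion gives

$$
\begin{aligned}
n-Af&=(\Psi_0+a_0f)\times(\Psi_1+a_1f),\\
a_0\Psi_1-a_1\Psi_0&=a_0(\Psi_1+a_1f)-a_1(\Psi_0+a_0f).
\end{aligned}
$$

Thus the six coordinates of $B$ are, up to sign, the $2\times2$ minors of $[\Pi_0,\Pi_1]$. A linear relation among them has the form

$$
\Pi(s)^\top\Lambda\,\Pi(s+P)=0
$$

with $\Lambda$ skew-symmetric. By analyticity it holds for all $s\ge s_0$. We must show $\Lambda=0$.

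Set $\gamma=\hat f^\top\Lambda\Pi$. Differentiating the relation gives

$$
a'(s)\gamma(s+P)=a'(s+P)\gamma(s).
$$

If $\gamma\not\equiv0$, then $\mu=a'/\gamma$ is meromorphic and $P$-periodic. On an interval without poles, every $\Pi_j$ solves the same linear equation $x'=\mu\hat f\hat f^\top\Lambda x$ in $\mathbb R^4$. Hence $\Pi_0,\dots,\Pi_4$ are dependent, and so are their last entries $a_0,\dots,a_4$. This contradicts Lemma 3. Therefore $\gamma\equiv0$, that is,

$$
\hat f^\top\Lambda\,[\Pi_0,\dots,\Pi_3]=0 .
$$

The matrix in brackets is not identically singular. Otherwise, (9) and Lemma 1 give a nonzero constant covector annihilating both $\hat f$ and $\Pi_0$ on an interval. Then $f$ is planar and $\Psi$ has zero normal component, which we have excluded.

Hence $\Lambda\hat f\equiv0$. The values of $\hat f$ span at least three dimensions, so $\operatorname{rank}\Lambda\le1$. A skew-symmetric matrix has even rank, and thus $\Lambda=0$. ∎

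**Lemma 7.** *If the record has $\ell<d$ laps, it has explanations in $\mathbb R^d$ whose paths are not congruent to $f$ and are arbitrarily $C^\infty$-close to $f$.*

*Proof.* Choose a compact interval $I$ of positive length in the interior of $I_0$ such that the record does not reach $I+(d-1)P$. For a smooth scalar function $\eta$ supported in the interior of $I$, solve

$$
M'=\eta MB,\qquad M=\begin{bmatrix}O&\xi\\0&1\end{bmatrix}\in SE(d),
$$

starting from the identity at the left end of $I$. Put $g=Of+\xi$ and $\widetilde\Psi_j=O\Psi_j$. Then $h=O(F+\eta n)$, and (8) gives

$$
\widetilde\Psi_j'=-a_jh,\qquad h^\top\widetilde\Psi_j=b_j\qquad(0\le j\le d-2).
$$

If $M$ returns to the identity at the right end of $I$, extend it by the identity on $I_0\setminus I$ and then periodically. The result is an explanation of the whole record.

Split $I$ into three consecutive intervals. On each, the derivative at $\eta=0$ of the transition map is $\eta\mapsto\int\eta B$, which is onto $\mathfrak{se}(d)$ by Lemma 6. Restrict to finitely many bump functions whose images form a basis. The inverse function theorem then produces every rigid motion near the identity with a small smooth $\eta$.

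Use the first interval to reach a small translation $\xi_*\ne0$, set $\eta=0$ on the second, and undo the translation on the third. Then $g=f+\xi_*$ on the second interval and $g=f$ on $I_0\setminus I$. A congruent copy of $f$ is analytic, so it cannot satisfy both identities. Finally, $g\to f$ in $C^\infty$ as $\xi_*\to0$. ∎

We can now answer Problem 1.

**Theorem 1.** *Consider (1) under Assumptions 1 and 2. Fix a vehicle $i$ and $d\in\{2,3\}$ with $d\ge d_i$. Almost every initial state gives a nondegenerate solution, as does every initial state with $\dot\omega_i(0)\le0$. For a nondegenerate solution, take a record of $\ell$ laps starting at any time from which $\dot\omega_i$ stays positive.*

1. *If $\ell\ge d$, every explanation in $\mathbb R^d$ has the form*
$$
g=Qf_i+\xi,\qquad p(t)=Qq_i(t)+\xi+e^{-k_it}\nu,
$$
*where $Q$ is orthogonal and the constant vector $\nu$ is orthogonal to all values of $g'$. In particular, $\nu=0$ unless the path lies in a hyperplane of $\mathbb R^d$.*
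2. *If $\ell<d$, there are explanations in $\mathbb R^d$ with paths arbitrarily $C^\infty$-close to $f_i$ and not congruent to it.*

*Proof.* The assertions on initial states follow from Lemmas 3 and 4, since $\dot\omega_i\to1$. Lemmas 5 and 7 give the assertions on paths. When $h=QF$, equation (4) shows that $\nu=\widetilde\Psi-Q\Psi$ is constant and that $h^\top\nu=0$. ∎

*Remark 2.* Part 1 is qualitatively stable. Suppose that pairs $(g_l,p_l)$ satisfy the equations of an explanation up to residuals tending uniformly to zero. Suppose also that $p_l(t_0)$, $g_l$ and each derivative of $g_l$ are bounded independently of $l$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging to an exact explanation. Hence $g_l$ approaches the set of congruent copies of $f$. No rate is claimed.

### B. Vehicles Without Neighbors and Nonanalytic Paths

For a vehicle with $\mathcal N_i=\emptyset$, such as the root of a directed tree, the exceptional set can be found exactly.

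**Theorem 2.** *Let a vehicle obey (1) with $u\equiv0$, and let its path satisfy Assumption 1. Its solution is degenerate if and only if $\Phi(0)$ is orthogonal to all values of $f'$, which is equivalent to $\dot\omega\equiv1$. For every other initial state, both parts of Theorem 1 hold.*

*Proof.* The vehicle is a fleet with $N=1$, so Assumption 2 holds for it. If $\Phi(0)$ is orthogonal to all values of $f'$, then $\Phi=e^{-kt}\Phi(0)$ and $\dot\omega\equiv1$. Conversely, $\dot\omega\equiv1$ gives $a=b=0$, so $\Psi$ is a constant orthogonal to $F$. This solution is degenerate, with $R$ a multiple of $e^{ks}$. It remains to show that degeneracy forces $\dot\omega\equiv1$.

We use the following fact: *a lap-recurrent function $x$ that is square integrable near $+\infty$ and bounded near $-\infty$ is zero.* To see this, give the span of its translates the $L^2(0,P)$ norm, and let $\sigma$ be the shift by $P$. Then $\sigma^jy\to0$ for every $y$ in this finite-dimensional space, so $\|\sigma^j\|\to0$. Therefore $\|x\|\le\|\sigma^j\|\,\|\sigma^{-j}x\|\to0$.

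Let $R$ be as in (6). Extend $a$, $\Psi$ and $b$ to $\mathbb R$ by $a=R-R'/k$ and (4). Then $a$ is lap-recurrent. A relation for $a$ makes $\sum_j\lambda_j\Psi(s+jP)$ constant, so $\Psi$ and $b$ are lap-recurrent too.

Since $u=0$ and $\dot\omega=kR/R'$, equation (3) gives $Ra=R'b$ on a half-line, and hence on $\mathbb R$. Consequently,

$$
R'(s)=0\ \Rightarrow\ R(s)=0,\qquad
(\|\Psi\|^2)'=-2b^2\frac{R'}{R}\quad\text{where }R\ne0. \tag{10}
$$

As $s\to+\infty$, we have $R'/R=k/\dot\omega\to k$. Thus $b$ and $a=bR'/R$ are square integrable near $+\infty$.

Suppose first that $R$ has no zero. By (10), it is positive and increasing, hence bounded near $-\infty$. So is $R'$, since differentiation is a bounded map from the finite-dimensional span of the translates of $R$ into $C[0,P]$. The fact above gives $a=0$.

Suppose instead that $R(s_*)=0$. This zero is unique, since between two zeros there would be a nonzero extremum, contrary to (10). Thus $R'\ne0$ and $R'/R<0$ on $(-\infty,s_*)$. By (10), $\|\Psi\|$ is nondecreasing there, so $b$ is bounded near $-\infty$. The fact above gives $b=0$.

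In either case, (3) yields $\dot\omega\equiv1$. ∎

*Remark 3.* For a nondegenerate solution of such a vehicle, with a path not contained in a hyperplane of $\mathbb R^d$, the infinite record gives an explicit inversion. Equation (10) holds along the solution, so $a$ and $b$ are square integrable. The variation of $\Psi$ over a lap and the integral of $(F^\top\Psi)^2$ over a lap therefore tend to zero. Since $\int_0^PFF^\top>0$, it follows that $\Psi\to0$. With $m=d$, equation (5) then gives

$$
\Gamma(\theta):=Y^\top Y=\int_\theta^\infty(\alpha\beta^\top+\beta\alpha^\top)\,ds .
$$

By Lemma 1, $\Gamma$ is invertible except at isolated points. Between them,

$$
Y'=-Y\Gamma^{-1}\beta\alpha^\top,\qquad f'=Y\Gamma^{-1}\beta,\qquad \|f'\|^2=\beta^\top\Gamma^{-1}\beta .
$$

The next result shows that the leakage is not peculiar to analytic paths.

**Theorem 3.** *Fix a connected undirected graph, the gains and displacements in (1), and a vehicle $i$, and let $d=d_i$. Let $\mathcal D$ be the set of tuples of smooth $P$-periodic paths and initial states for which this vehicle has a record of $2d$ laps starting at time zero. Give the paths the $C^\infty$ topology. On an open dense subset of $\mathcal D$, the path of every explanation of that record in $\mathbb R^d$ is congruent to $f_i$.*

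*Proof.* Let $Y=[\Psi_0,\dots,\Psi_{d-1}]$, and consider three conditions:

- (C1) The Wronskian of $a_0,\dots,a_{2d-1}$ is nonzero somewhere in $I_0$.
- (C2) At each point, the derivatives $f',f'',\dots$ span $\mathbb R^d$.
- (C3) The function $\det Y$ has no zero of infinite order in $I_0$.

The set $\mathcal D$ is open. By compactness and smooth dependence of solutions, each condition defines an open subset of it.

For density, approximate all paths by trigonometric polynomials that lie in no hyperplane. By Lemma 4, perturb the initial state to a nondegenerate one. Independent analytic functions have a Wronskian that is not identically zero, so (C1) holds. Analyticity gives (C2). If $\det Y$ vanished identically, Lemma 1 would confine $F$ to a proper subspace on an interval. Hence (C3) holds as well.

Now assume (C1)–(C3) and take an explanation. By (C1) and Lemma 2, after an orthogonal change we have $h=F$ on an interval. There each $\widetilde\Psi_j-\Psi_j$ is constant and orthogonal to $F$, hence zero by (C2). The last equation in (5) then gives $\widetilde Y^\top\widetilde Y=Y^\top Y$ on all of $I_0$.

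Away from the finitely many zeros of $\det Y$, the matrix $O=\widetilde YY^{-1}$ is orthogonal. By (5),

$$
h=\widetilde Y^{-\top}\beta=OF,\qquad O'Y=\widetilde Y'-OY'=0 .
$$

Thus $O$ is piecewise constant. Since $h$ is smooth, (C2) rules out jumps of $O$. Hence $h=F$ everywhere. ∎

### C. Concealing the Path

In (1), the error $\Phi$ is not carried along with the turning tangent, so the scalar samples it from changing directions. This suggests rotating the error together with the tangent. For a regular path, meaning $f_i'\ne0$ everywhere, let $T_i=f_i'/\|f_i'\|$ and replace the first equation of (1) by

$$
\dot q_i=f_i'-k_i\Phi_i+\dot\omega_i\big(T_i'T_i^\top-T_iT_i'^\top\big)\Phi_i. \tag{11}
$$

The second equation is unchanged and supplies $\dot\omega_i$ locally. The added rotation is that of Bishop's parallel frame [16], and path-attached frames are a standard tool in path following. Here it solves Problem 2.

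**Theorem 4.** *Let all paths be smooth, $P$-periodic and regular, and let the graph be connected and undirected. Under (11), every solution satisfies $e\to0$ and $\dot\omega_i\to1$. Replace any $f_i$ by a smooth $P$-periodic path $g_i$ in $\mathbb R^2$ or $\mathbb R^3$ with $\|g_i'\|\equiv\|f_i'\|$, keeping the initial virtual coordinates and tangential errors. Then all scalars of the fleet are unchanged for all time.*

*Proof.* The added term is orthogonal to $\Phi_i$. Thus (2) and the convergence argument following it remain valid.

Let $\varepsilon_i=T_i^\top\Phi_i$ be the tangential error. Since $T_i^\top T_i'=0$, the added term cancels $\dot\omega_iT_i'^\top\Phi_i$ in $\dot\varepsilon_i$. Therefore

$$
\dot\varepsilon_i=-k_i\varepsilon_i-\|f_i'(\omega_i)\|(\dot\omega_i-1),\qquad
\dot\omega_i=1+k_i\|f_i'(\omega_i)\|\varepsilon_i+u_i .
$$

This system is closed and involves the paths only through their parametric speeds. Uniqueness of its solutions proves the claim. ∎

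*Remark 4.* For paths parametrized at constant speed, the scalars disclose at most the length of each path. The guidance law still needs one scalar per neighbor. However, exact acceleration feedforward for (11) involves $\ddot\omega_i$, and hence the rates of the neighbors' scalars.

## IV. Illustrative Missions

The following conclusions concern the ideal model of the missions in [6], not their measured data. We take the communication ring to be undirected and its displacements to sum to zero.

### A. Circular Paths

The lake experiment uses circles of radius $10$ m, with $P=2\pi$, $k_i=1.5$ and $c_i=2$. Suppose that $u_i(0)=0$ and that vehicle $i$ starts at least $1/15$ m behind its reference point, measured along the tangent. Then $\dot\omega_i(0)=1+15\varepsilon_i(0)\le0$, so its solution is nondegenerate.

As the formation is approached, two laps last about $4\pi\approx12.6$ s and three laps about $6\pi\approx18.8$ s. By Theorem 1, these records identify the circle among all smooth closed paths in the plane and in space, respectively. Under (11), the same vehicle cannot be distinguished from one on any smooth closed constant-speed path of length $20\pi$ m and period $2\pi$.

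### B. Self-Intersecting Paths

Up to translation, the simulation uses the following paths of period $4\pi$:

$$
\text{USV: }\big(16\cos\tfrac s2,\,-6\sin s\big),\qquad
\text{UAV: }\big(16\cos\tfrac s2,\,-6\sin s,\,-2\cos s\big).
$$

The second path is not planar, because $1,\cos(s/2),\sin s,\cos s$ are linearly independent. For any known isotropic gains and almost every initial state, three laps therefore tell the listener which five of the ten vehicles follow nonplanar paths and so must be airborne. They also determine the recorded trajectory of each of these vehicles up to an isometry.

## V. Conclusion

The scalar exchanged in DGVF navigation can disclose the full shape of a path. For the ideal loop with known isotropic gains, under Assumptions 1 and 2, almost every transient does so after exactly two laps in the plane and three in space. On connected undirected graphs, the leakage persists for generic smooth paths. For regular paths on such graphs, rotating the error with the tangent reduces it to the parametric speed.

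Unknown or anisotropic gains, quantitative noise bounds, and the exact set of degenerate states for vehicles with neighbors are not settled here.
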